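# Estimating Equilibrium Outcomes from Pure Profiles: Sharp Thresholds, with Application to Empirical Mechanism Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vorobeychik, Kiekintveld, and Wellman estimate the aggregate outcomes of a game's Nash equilibria by the convex hull of the outcomes of its pure $\delta$-equilibria. We determine, including the leading constant, how large $\delta$ must be in the worst case for this hull to cover the true outcomes. Suppose there are $m$ players with a fixed number $k\ge2$ of strategies each, the aggregate is additive, and no single opponent can change a payoff by more than $\lambda$. As $m\to\infty$, the threshold for covering with vanishing error is $\lambda\sqrt{m\ln m}$. The threshold for exact containment is $\sqrt2$ times larger. Below the first threshold, for $k\ge4$, the estimate can be nonempty and lie at the opposite end of the range from the outcome of the unique equilibrium. We also find the thresholds whenever $\ln k=o(m)$, the vanishing-error threshold for symmetric games when in addition $k\to\infty$, and the limiting worst-case error of a nonempty estimate in two-strategy games.

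**Categories and Subject Descriptors:** J.4 [Computer Applications]: Economics

**General Terms:** Economics, Theory

**Keywords:** Empirical Mechanism Design, Purification, Lipschitz Games

## 1. MOTIVATION

Our question comes from a study of a supply-chain trading competition. The organizers had tried to discourage early purchasing by charging for storage. Vorobeychik, Kiekintveld, and Wellman [15] asked whether any reasonable charge could have worked. For several charges they simulated pure strategy profiles, kept those from which no observed deviation gained more than a tolerance $\delta$, and recorded the interval spanned by total purchases in the surviving profiles. Even at very high charges this interval lay above the target. With other evidence, this led them to answer no.

The theoretical support for the interval is that every Nash equilibrium eventually becomes an approximate equilibrium of the empirical game [15, Corollary 4]. That statement concerns *mixed* profiles, whereas the interval is built from *pure* ones. Can the guarantee be extended to the estimator that was used?

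It can if $\delta$ is large enough. Suppose each opponent affects a payoff by at most $\lambda$. Azrieli and Shmaya [3] show that a draw from a mixed equilibrium is, with positive probability, a pure equilibrium up to $\lambda\sqrt{8m\ln(2mk)}$. They also give two-strategy games in which every pure profile has regret of order at least $\lambda\sqrt m$. In those games a small tolerance returns an empty estimate, so the designer knows that something is wrong.

We show that up to a tolerance of order $\lambda\sqrt{m\ln m}$, the estimate can be wrong without this warning. Our games have pure profiles of arbitrarily small regret, and all acceptable pure profiles agree on the wrong outcome. For fixed $k$ and $m\to\infty$, the logarithm in the sampling argument is therefore necessary if the outcome is to be preserved. Its constant can be improved by a factor of $\sqrt8$ and no more.

Two natural remedies also fail in general games. Letting a fixed fraction $\gamma<1$ of the players randomize only multiplies the threshold by $\sqrt{1-\gamma}$. And for $k\ge4$, no other way of processing the acceptable pure profiles and their deviations can choose reliably between two mechanisms below the threshold. These lower bounds are asymptotic and worst-case. They do not dispute the findings of [15] about its six-player game.

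## 2. PRELIMINARIES

We consider finite games with $m$ players. Player $i$ has a set $A_i$ of at most $k$ pure strategies and a payoff function $u_i$, extended by expectation to profiles $s$ of independent mixed strategies. The *regret* of $i$ is $\max_{b\in A_i}u_i(b,s_{-i})-u_i(s)$, and $\epsilon(s)$ is the largest regret of any player. The set of Nash equilibria is $\mathcal N=\{s:\epsilon(s)=0\}$.

Two pure profiles are *strategic neighbors* if they differ in one player's strategy. A game is *symmetric* if the players share a strategy set and each payoff is the same function of the player's own strategy and the multiset of opponents' strategies.

**DEFINITION 1.** *A game has* influence at most $\lambda$ *if $|u_i(a)-u_i(a')|\le\lambda$ whenever $a$ and $a'$ differ only in the strategy of one player other than $i$.*

This is the Lipschitz constant of [3]. A player's effect on its own payoff is unrestricted.

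**DEFINITION 2.** *An* additive aggregate *is a function $\phi(a)=\frac1m\sum_i w_i(a_i)$, where $w_i:A_i\to[0,1]$. For a mixed profile, $\phi(s)$ is its expectation.*

Total procurement in [15] has this form after rescaling. Throughout, $|x|$ is the Euclidean norm, and $f\ll g$ means $f/g\to0$.

## 3. THE MODEL

The designer wants to know the set $\phi^*=\phi(\mathcal N)$ of equilibrium outcomes. To isolate the effect of restricting the profiles, we let the estimator use the exact regret of every profile.

**DEFINITION 3.** *Fix $\delta>0$ and $\gamma\in[0,1)$. A* candidate *is a profile $s$ with $\epsilon(s)\le\delta$ in which at most $\lceil\gamma m\rceil$ players randomize. The* estimate $\hat\phi$ *is the convex hull of the candidates' aggregates. Its* error *is*
$$\mathrm{err}=\sup_{x\in\phi^*}\ \inf_{y\in\hat\phi}|x-y|.$$

For $\gamma=0$ this is the estimator of [15, Definition 6] with complete data. The error is one-sided because the inferences in [15, Section 5] require only that the estimate cover the true outcomes.

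Write $\rho(N)=\sqrt{\tfrac m2\ln N}$. Our three thresholds are
$$\tau=\rho(\sqrt m)+\rho(k\sqrt m),$$
$$\tau_{\rm ex}=\rho(m)+\rho(km),$$
$$\tau_{\rm sym}=\rho(\min\{k,\sqrt m\})+\rho(k).$$
In each, the first term measures how far a player's own payoff may fall, and the second how far its best alternative may rise. For fixed $k$ we have $\tau\sim\sqrt{m\ln m}$ and $\tau_{\rm ex}\sim\sqrt{2m\ln m}$. For $k\le\sqrt m$ we have $\tau_{\rm sym}=\sqrt{2m\ln k}$.

## 4. THRESHOLD ANALYSIS

### 4.1 Sufficient Tolerances

**PROPOSITION 1.** *Consider any game with influence at most $\lambda$ and any additive aggregate.*

*(a) If $\delta\ge\lambda(\sqrt{1-\gamma}\,\tau+8\sqrt m)$, then $\mathrm{err}\le5/\sqrt m$.*

*(b) If $\delta\ge\lambda(\sqrt{1-\gamma}\,\tau_{\rm ex}+8\sqrt m)$, then $\phi^*\subseteq\hat\phi$.*

*(c) If the game is symmetric, $\gamma=0$, and $\delta\ge\lambda(\tau_{\rm sym}+8\sqrt m)$, then $\mathrm{err}\le5/\sqrt m$.*

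Proofs not given in the text appear in the Appendix. The term $8\sqrt m$ is of lower order as $m\to\infty$ in (a) and (b), and as $k\to\infty$ in (c). Our main task is to match the three leading terms.

### 4.2 Detecting Pure Play

We need a few Lipschitz tests on a string of bits. Every test should have nonpositive mean when the bits are random, yet *every* deterministic string should make some test very large. Linear tests cannot do this at the required scale. By Spencer's theorem [13], any $m$ linear forms in $m$ signs, with coefficients in $[-1,1]$, are simultaneously $O(\sqrt m)$ at some point.

We therefore divide the bits into blocks and form the vector of truncated, standardized block sums. If this vector is shorter than chance predicts, a single quadratic test detects it. Otherwise the next lemma applies.

**LEMMA 2.** *Fix $M\ge1$ and $\kappa,\beta\in(0,1)$. Let positive integers $N,K,d$ vary so that $\Lambda=\ln(NK)\to\infty$ and $\ln d\ll\Lambda\ll d$. Eventually there are vectors $c_j,c_{jl}\in[-1,1]^d$, for $1\le j\le N$ and $1\le l\le K$, with the following property. For every $x\in[-M,M]^d$ with $|x|^2\ge\kappa d$, some pair $(j,l)$ satisfies*
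$$\langle c_j,x\rangle\ge|x|\big(\sqrt{2\ln N}-\beta\sqrt\Lambda\big),\qquad \langle c_{jl},x\rangle\ge|x|\big(\sqrt{2\Lambda}-\beta\sqrt\Lambda\big).$$

The two levels let us lower a player's current payoff and raise one of its alternatives at the same time.

**LEMMA 3.** *Fix $p,\eta\in(0,1)$ and $\gamma\in[0,1)$, with $p=1/2$ if $\gamma>0$. Let $n,N,K$ vary so that $1\ll\ln(NK)\ll n$, and put*
$$D=\sqrt{2np(1-p)}\,\big(\sqrt{\ln N}+\sqrt{\ln(NK)}\big).$$
*Eventually there are functions $v_{jl}:\{0,1\}^n\to\mathbb R$, for $0\le j\le N$ and $0\le l\le K$, each changing by at most $1$ when a bit is flipped, such that:*

*(a) Under independent Bernoulli$(p)$ bits, $Ev_{j0}=0$ and $Ev_{jl}\le-1$ for all $j$ and all $l\ge1$.*

*(b) Under any product distribution with at most $\gamma n$ nondeterministic bits, some pair $(j,l)$ has $E[v_{jl}-v_{j0}]\ge(1-\eta)\sqrt{1-\gamma}\,D$.*

### 4.3 General Games

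**THEOREM 4.** *Fix $\eta\in(0,1)$ and $\gamma\in[0,1)$. Let $m\to\infty$, with $k=k(m)\ge2$ and $\ln k=o(m)$. In each case below, for all large $m$, there are a game with influence at most $\lambda$ and an additive aggregate such that the Nash equilibrium is unique, its aggregate is $0$, and some pure profile has regret less than $\delta$.*

*(a) If $0<\delta\le(1-\eta)\lambda\sqrt{1-\gamma}\,\tau$, they can be chosen so that every candidate has aggregate at least $1-o(1)$ when $k\ge4$, and at least $\eta(1-\gamma)-o(1)$ when $k\in\{2,3\}$.*

*(b) If $0<\delta\le(1-\eta)\lambda\sqrt{1-\gamma}\,\tau_{\rm ex}$, they can be chosen so that $0\notin\hat\phi$.*

We describe the game for (a), scaled so that $\lambda=1$. It has three roles.

- **Noise.** Each of $n$ players chooses a bit $x_i$. These players are paired, and each pair plays matching pennies with tiny payoffs $\pm\zeta$.
- **Watchers.** There are $N+1$ groups of $g$ players. A member of group $j$ who chooses $l\in\{0,\dots,k-1\}$ receives $v_{jl}(x)$. Let $Z$ count the watchers who do not choose $0$.
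- **Followers.** A follower chooses a bit $y_i$ and receives $y_i(\min\{Z,2r\}-r)$.

The aggregate is $\frac1m\sum_i y_i$, and the parameters satisfy $\tau\ll r\ll g\ll m/(N+1)$. When $k\ge4$, a player can hold the noise and follower roles together and receive the sum of the two payoffs.

In equilibrium the bits $x_i$ are uniform, so all watchers and followers choose $0$. In a pure candidate, some entire group of watchers must abandon $0$, and then every follower must choose $1$.

This explains the $\sqrt m$ inside the logarithms in $\tau$. It takes roughly $\sqrt m$ watchers to move the followers, so there is room for roughly $\sqrt m$ tests. A single watcher is enough to spoil exact containment, which leaves room for roughly $m$ tests.

### 4.4 Symmetric Games

The game studied in [15] is symmetric. Symmetry prevents us from assigning tests to particular players, since a player who dislikes one test can choose another. We instead let the followers react when some test has been abandoned by everyone.

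**THEOREM 5.** *Fix $\eta\in(0,1)$ and let $\gamma=0$. Let $k\to\infty$ with $\ln k=o(m)$, and let $0<\delta\le(1-\eta)\lambda\tau_{\rm sym}$. Eventually there are a symmetric game with influence at most $\lambda$ and an additive aggregate, with the same weights for all players, such that*
$$\phi^*=\{0\}\qquad\text{and}\qquad\hat\phi=\{1\}.$$
*If $\delta\le(1-\eta)\lambda\rho(k)$, the Nash equilibrium can also be made unique.*

Note that $\rho(k)\ge\tau_{\rm sym}/2$, so requiring uniqueness costs at most a factor of two.

### 4.5 Two Strategies

With two strategies, the same bit must supply both the noise and the movement of the aggregate. We can resolve this tradeoff exactly. Take $\gamma=0$ and $\delta=c\lambda\sqrt{m\ln m}$. Let $E_m(c)$ be the supremum of the error over all additive aggregates and all $m$-player, two-strategy games that have influence at most $\lambda$ and a nonempty estimate. Multiple equilibria are allowed.

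**THEOREM 6.**
$$\lim_{m\to\infty}E_m(c)=\begin{cases}\dfrac{1+\sqrt{1-c^2}}2,&0<c<1,\\[2mm]0,&c>1.\end{cases}$$

Thus the worst-case error stays above half the range until the threshold, and then drops to zero.

## 5. DESIGN RESULTS

A designer chooses $\theta\in\Theta$, inducing a game $\Gamma_\theta$, and wants a small equilibrium aggregate. Call a possibly randomized design rule *local* if its only input, for each $\theta$, is the set of pure candidates together with the exact payoffs at those profiles and their strategic neighbors. This input includes all the evidence needed to confirm the candidates.

**COROLLARY 7.** *Assume the hypotheses of Theorem 4(a), with $\gamma=0$ and $k\ge4$.*

*(a) There are two design problems with $\Theta=\{0,1\}$, whose games have unique equilibria and influence at most $\lambda$, such that every local rule fails on one of them: with probability at least $1/2$, it selects an equilibrium aggregate of $1-o(1)$ when $0$ is available.*

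*(b) There are a game with influence at most $\lambda$ and a number $\bar\theta\gg\delta$ with the following property. If each player is charged $\theta w_i(a_i)$, then for every $\theta\in[0,\bar\theta]$ the unique equilibrium has aggregate $0$, while the estimate is a single point $1-o(1)$.*

PROOF. Scale to $\lambda=1$ and let $\Gamma$ be the game of Section 4.3. Obtain $\Gamma'$ by replacing the follower payoff with $ry_i$. The uniqueness argument of Appendix A.4 applies to $\Gamma'$, except that every follower now chooses $1$.

In either game, the watchers' payoffs alone force $Z\ge g\ge2r+1$ at every pure candidate. So $Z\ge2r$ at all its neighbors, and the two games have identical payoffs at all these profiles. They therefore have the same candidates. The problems $(\Gamma,\Gamma')$ and $(\Gamma',\Gamma)$ give a local rule the same input and have opposite solutions, proving (a).

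For (b), use $\Gamma$ and $\bar\theta=r/2$. The charge strengthens the followers' preference for $0$ in equilibrium. At a candidate they still gain at least $r/2>\delta$ by choosing $1$. Candidates exist by the same best-response construction as in A.4. □

Both problems in (a) satisfy the hypotheses of the consistency theorem [15, Theorem 7], with welfare $-\phi$. That theorem's use of mixed equilibria is therefore essential. In (b), the estimate says that no charge in the range works, although every one does.

More simulation does not remove the problem. If every profile is sampled independently and indefinitely, empirical regrets converge almost surely [15, Theorem 3]. Eventually every pure empirical candidate is a true candidate, and our profile with regret less than $\delta$ is among them.

## 6. RELATED WORK

Guarantees in empirical game analysis usually transfer approximate equilibria between a true game and an estimated one. Tuyls et al. [14] and Areyan Viqueira et al. [1] give finite-sample results of this kind. These control sampling error, whereas the error we study remains when payoffs are known exactly.

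That realizations of mixed equilibria in large games are nearly equilibria goes back to Kalai [10]. The closest work to ours is that of Azrieli and Shmaya [3]. Proposition 1 follows their sampling argument and adds a repair step. Goldberg and Katzman [8] also let the remaining dissatisfied players switch, in a purification procedure for polymatrix games. The lower bound in [3] concerns the existence of pure approximate equilibria. Ours concern their location, and say nothing about the tolerance needed for existence.

The distinction is especially marked under symmetry. Anonymous games have pure approximate equilibria at a tolerance independent of $m$, as Daskalakis and Papadimitriou [4] showed, and $2k\lambda$ suffices [3]. Theorem 5 shows that covering the equilibrium outcome can require a tolerance growing like $\sqrt m$.

Arieli and Babichenko [2] connect approximate equilibria on grids of mixed strategies to discrepancy theory. Auxiliary players who test or copy others are standard in equilibrium reductions [9], as is the use of matching pennies to force randomization. The two-level random code in Lemma 2 adapts the idea of successive refinement from source coding [5].

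## 7. CONCLUSION

We have located the worst-case tolerance at which pure approximate equilibria begin to cover additive equilibrium outcomes in large games. Below it, low regret, agreement among all candidates, and uniqueness of equilibrium do not together guarantee a correct prediction. A designer who uses a smaller tolerance needs further structure in the payoffs, or evidence about mixed profiles.

We have not determined the constant for symmetric games with a bounded number of strategies, or the error curve of Theorem 6 under the restriction to unique equilibria.

# APPENDIX

## A. PROOFS

We scale payoffs so that $\lambda=1$. We use four published inequalities.

- **McDiarmid [12].** If a function $f$ of $n$ independent variables changes by at most $1$ with each variable, then $\Pr(f-Ef\ge t)\le e^{-2t^2/n}$ for $t>0$.
- **Feige [6].** If $Y$ is a sum of independent nonnegative variables, each of mean at most $1$, then $\Pr(Y<EY+1)\ge1/13$.
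- **Freedman [7].** A martingale starting at $0$, with increments bounded in absolute value by $1$ and total conditional variance at most $V$, exceeds $t>0$ with probability at most $e^{-t^2/(2V+2t)}$.
- **Kolmogorov [11, Lemma 8.1].** Let $Y$ be a sum of independent centered variables bounded in absolute value by $B$, with total variance $V$. If $t/\sqrt V\to\infty$ and $tB/V\to0$, then $\Pr(Y>t)\ge e^{-(1+o(1))t^2/(2V)}$.

### A.1 Proof of Proposition 1

Fix $s\in\mathcal N$. Let $\lceil\gamma m\rceil$ players keep their strategies, and draw pure strategies independently from $s$ for the rest. Call the resulting profile $a$. At most $(1-\gamma)m$ players are sampled. If none is, then $s$ itself is a candidate. Since $\phi(a)$ has mean $\phi(s)$ and variance at most $1/(4m)$,
$$\Pr\big(|\phi(a)-\phi(s)|>1/\sqrt m\big)\le1/4.\tag{1}$$

**Claim:** If at most $q$ players have regret above $t\ge0$ in $a$, there is a profile with no additional randomizing players, regret at most $t+2q$, and aggregate within $q/m$ of $\phi(a)$.

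To see this, switch those players simultaneously to pure best responses against $a$. Each player's resulting strategy has regret at most $t$ against the old opponents. The switches change the payoff of each of its strategies by at most $q$.

*(a)* Conditional on $i$'s own draw, if any, $u_i(a)$ has mean $u_i(s)$. For each $b$, the mean of $u_i(b,a_{-i})$ is at most $u_i(s)$. By McDiarmid's inequality and a union bound over $b$, each of the events
$$u_i(a)<u_i(s)-\sqrt{1-\gamma}\,\rho(\sqrt m),$$
$$\max_b u_i(b,a_{-i})>u_i(s)+\sqrt{1-\gamma}\,\rho(k\sqrt m)$$
has probability at most $1/\sqrt m$. The expected number of players with regret above $\sqrt{1-\gamma}\,\tau$ is thus at most $2\sqrt m$. This number exceeds $4\sqrt m$ with probability at most $1/2$. Combining this with (1) and the Claim proves (a).

*(b)* For each sampled player, let $Y_i$ be the maximum of $w_i$ on the support of $s_i$, minus $w_i(a_i)$. Let $i^*$ maximize $\mu_i=EY_i$, and fix the strategy of $i^*$ at a point of its support with $Y_{i^*}=0$.

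If $\mu_{i^*}>0$, apply Feige's inequality to the other variables divided by $\mu_{i^*}$. With probability at least $1/13$ we obtain $\sum_{i\ne i^*}Y_i\le\sum_i\mu_i$, which says that $\phi(a)\ge\phi(s)$. If $\mu_{i^*}=0$, this holds surely.

Fixing $i^*$ changes the conditional means in (a) by at most $1$. So, except with probability $2/27$, every player has regret at most
$$\sqrt{1-\gamma}\,\big(\rho(27m)+\rho(27km)\big)+2\le\sqrt{1-\gamma}\,\tau_{\rm ex}+8\sqrt m.$$
As $2/27<1/13$, some candidate has aggregate at least $\phi(s)$. Replacing $w_i$ by $1-w_i$ gives a candidate with aggregate at most $\phi(s)$. Hence $\phi(s)\in\hat\phi$.

*(c)* Put $\Delta_i(b)=u_i(b,a_{-i})-u_i(b,s_{-i})$. The regret of $i$ is at most $\max_b\Delta_i(b)-\Delta_i(a_i)$. The opponents' multisets for players $i$ and $1$ differ by at most one replacement, so $|\Delta_i(b)-\Delta_1(b)|\le2$. Each of the events $\max_b\Delta_1(b)>\rho(8k)$ and $\min_b\Delta_1(b)<-\rho(8k)$ has probability at most $1/8$.

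If $k\le\sqrt m$, choose $a$ avoiding these two events and the event in (1). Its regret is at most $2\rho(8k)+4$.

If $k>\sqrt m$, the number of players with $\Delta_i(a_i)<-\rho(\sqrt m)$ exceeds $2\sqrt m$ with probability at most $1/2$. Choose $a$ avoiding this event, the first event above, and the event in (1). The Claim gives regret at most $\rho(8k)+2+\rho(\sqrt m)+4\sqrt m$.

Both bounds are at most $\tau_{\rm sym}+8\sqrt m$, because $\rho(8k)\le\rho(k)+1.02\sqrt m$. □

### A.2 Proof of Lemma 2

It suffices to prove the assertion along subsequences on which $(\ln N)/\Lambda$ tends to a limit $\alpha\in[0,1]$.

Divide $[-M,M]^d$ into $\lceil2Md\rceil^d$ equal cubes. From each cube that meets $\{|x|^2\ge\kappa d\}$, choose one point of the intersection. The logarithm of the size of this net is $O(d\ln d)=e^{o(\Lambda)}$. Replacing $x$ by its net point changes $|x|$ and each inner product by at most $1$. Since $|x|\ge\sqrt{\kappa d}\to\infty$, it suffices to prove the inequalities on the net with $\beta/2$ in place of $\beta$. Set $\xi=\beta/8$.

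**Claim:** Let $\ln L=\Theta(\Lambda)$. Take $L$ independent copies of a sum of independent centered variables bounded by $2M$, with total variance $V=\Theta(d)$. Eventually, their maximum exceeds $(1-\xi)\sqrt{2V\ln L}$ except with probability at most $\exp(-L^\xi)$.

Kolmogorov's inequality applies because $1\ll\Lambda\ll d$. Each copy therefore succeeds with probability at least $L^{-(1+o(1))(1-\xi)^2}\ge L^{\xi-1}$, proving the Claim.

Suppose first that $0<\alpha<1$. Draw the $c_j$ independently and uniformly from $\{\pm1\}^d$. Obtain each $c_{jl}$ by multiplying the coordinates of $c_j$ by fresh independent signs of mean $\sqrt\alpha$.

Fix a net point $x$. Except with probability $\exp(-N^\xi)$, some $j$ satisfies
$$\langle c_j,x\rangle\ge(1-\xi)|x|\sqrt{2\ln N}.$$
Condition on all the $c_j$ and take the first such $j$. The variables $\langle c_{jl},x\rangle-\sqrt\alpha\langle c_j,x\rangle$ satisfy the Claim with $V=(1-\alpha)|x|^2$. Except with probability $\exp(-K^\xi)$, some $l$ then satisfies
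$$\langle c_{jl},x\rangle\ge(1-\xi)|x|\Big(\sqrt{2\alpha\ln N}+\sqrt{2(1-\alpha)\ln K}\Big)=(1-\xi-o(1))|x|\sqrt{2\Lambda}.$$
Both $N^\xi$ and $K^\xi$ are $e^{\Omega(\Lambda)}$, so a union bound over the net finishes this case.

If $\alpha=1$, choose the $c_j$ as above and set $c_{jl}=c_j$. If $\alpha=0$, set $c_j=0$ and choose all $NK$ vectors $c_{jl}$ independently and uniformly. The Claim, with $L=N$ or $L=NK$ respectively, and the same union bound give the result. □

### A.3 Proof of Lemma 3

Put $\Lambda=\ln(NK)$, $\sigma=\sqrt{p(1-p)}$, $d=\lfloor\min\{\Lambda^2,\sqrt{n\Lambda}\}\rfloor$, and $b=\lfloor n/d\rfloor$. Then $\ln d\ll\Lambda\ll d$, $b\to\infty$, and $bd\sim n$. Fix $\beta\in(0,1/2)$ so small that $\kappa=1-\gamma-3\beta$ is positive and
$$(1-2\beta)\sqrt\kappa>(1-\eta)\sqrt{1-\gamma}.\tag{2}$$

Form $d$ blocks of $b$ bits, ignoring any remainder. Let $\nu=\sigma\sqrt b$, and let $S_t$ be the sum of $(x_i-p)/\nu$ over block $t$. Obtain $X_t$ by clipping $S_t$ to $[-M/2,M/2]$ and subtracting the mean of the clipped variable under Bernoulli$(p)$ bits. Then $X\in[-M,M]^d$. By the central limit theorem we can fix $M$ so that eventually $EX_t^2\ge1-\beta$ under that distribution. Define
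$$Q(X)=\frac{(1-\beta)d-|X|^2}{2M}.\tag{3}$$
Using the vectors of Lemma 2, set, for $j,l\ge1$,
$$v_{j0}=-\nu\langle c_j,X\rangle,\qquad v_{jl}=\nu\langle c_{jl},X\rangle-1,$$
$$v_{00}=0,\qquad v_{0l}=\nu Q(X)-1.$$
A bit flip moves $\nu X$ by at most $1$ in the $\ell_1$ norm. The linear forms and $Q$ are $1$-Lipschitz for that norm on $[-M,M]^d$. This gives the required Lipschitz bound. Under Bernoulli$(p)$ bits, $EX=0$ and $EQ\le0$, which gives (a).

Now take a distribution as in (b), and let $\bar x=EX$. Clipping does not increase variance. When $p=1/2$, each random bit contributes at most $1/b$ to $\sum_t\operatorname{Var}S_t$, and when $\gamma=0$ there are no random bits. Hence, eventually,
$$E|X|^2\le|\bar x|^2+\gamma n/b\le|\bar x|^2+(\gamma+\beta)d.$$

If $|\bar x|^2<\kappa d$, then $E[v_{01}-v_{00}]\ge\nu\beta d/(2M)-1$. This is of order $\sqrt{nd}$, whereas $D=O(\sqrt{n\Lambda})$, so (b) holds.

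Otherwise Lemma 2, applied to $\bar x$, gives a pair with
$$E[v_{jl}-v_{j0}]\ge\nu\sqrt{\kappa d}\,\big(\sqrt{2\ln N}+\sqrt{2\Lambda}-2\beta\sqrt\Lambda\big)-1\ge(1-2\beta-o(1))\sqrt\kappa\,D.$$
Now (b) follows from (2). □

### A.4 Proof of Theorem 4

*(a)* Put $K=k-1$. Take $N=\lfloor\sqrt m/\ln^2m\rfloor$ if $\ln k\le\ln^2m$, and $N=1$ otherwise. In both cases
$$\rho(N)+\rho(NK)\sim\tau,\qquad(N+1)\tau\ll m,\qquad1\ll\ln(NK)\ll m.$$
Choose integers $r,g$ with $\tau\ll r\ll g\ll m/(N+1)$. There are then $o(m)$ watchers.

If $k\ge4$, give every other player both the noise and follower roles. If $k\le3$, make $\lceil\eta(1-\gamma)m\rceil$ of them followers only, and the rest noise players only. If necessary, give one player a single strategy and no role, so that the number $n$ of noise players is even. In either case
$$n-\lceil\gamma m\rceil\ge\big((1-\eta)(1-\gamma)-o(1)\big)m.$$

Apply Lemma 3 with $p=1/2$, so that $D\sim\sqrt{n/m}\,\tau$. Take its mixing fraction slightly above $\lim\lceil\gamma m\rceil/n$ and its error parameter sufficiently small. Since $\sqrt{1-\eta}>1-\eta$, we obtain a constant $\eta'>0$ with the following property:

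$(*)$ Whenever at most $\lceil\gamma m\rceil$ players randomize, some group of watchers has a strategy whose expected payoff exceeds that of $0$ by at least $\delta/(1-\eta')$.

Take $\zeta=\min\{1,\delta\}/4$. A noise player affects its partner by at most $2\zeta$ and each watcher by at most $1$. A watcher affects each follower by at most $1$. There are no other effects, so the influence is at most $1$.

**Claim:** The equilibrium is unique and has aggregate $0$.

A player with two roles can change either bit separately, and its payoff is additive in them. In equilibrium, the $x$-marginals of each pair must therefore solve matching pennies, so they are uniform. By Lemma 3(a), every watcher strictly prefers $0$. Then $Z=0$, and every follower strictly prefers $y_i=0$. This determines the profile, and that profile is an equilibrium.

**Claim:** Some pure profile has regret less than $\delta$.

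Fix any $x$. Let the watchers best respond to $x$, and let the followers best respond to the watchers. The only remaining regret comes from matching pennies and is at most $2\zeta<\delta$.

Finally, consider any candidate and the group given by $(*)$. A member's regret is at least $\delta/(1-\eta')$ times its probability of choosing $0$. Each of the $g$ members therefore avoids $0$ with probability at least $\eta'$. In a pure candidate this says $Z\ge g$.

In general, independence, Chebyshev's inequality, and $r\ll g$ give $\Pr(Z\ge2r)=1-o(1)$, uniformly over candidates. A follower thus gains at least $r/2$ by choosing $1$ instead of $0$, and so chooses $0$ with probability at most $2\delta/r=o(1)$. The aggregate is the fraction of players who are followers, up to $o(1)$, as required.

*(b)* Use $N=\lfloor m/\ln m\rfloor$, $K=k-1$, $g=1$, and no followers. Let $\phi=Z/m$. Now $n\sim m$ and $D\sim\tau_{\rm ex}$, so $(*)$ holds for the tolerance in (b). Both Claims hold by the same arguments. In every candidate some watcher avoids $0$ with probability at least $\eta'$. Hence $\hat\phi\subseteq[\eta'/m,1]$. □

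### A.5 Proof of Theorem 5

We first need a symmetric replacement for matching pennies.

**Claim:** For every odd $q$ there is a $q\times q$ matrix $C_q$, with entries in $[-1,1]$, such that uniform play is the only equilibrium of the game $u_i(a)=\sum_{j\ne i}C_q(a_i,a_j)$ with $m\ge2$ players.

The case $q=1$ is trivial. Otherwise let $\mu=q^{-2}$ and define $C=C_q$ by $(Cp)_x=\mu p_x+p_{x-1}-p_{x+1}$, with indices modulo $q$. Then $z^TCz=\mu|z|^2$ for every $z$.

If two players use $p$ and $p'$ in equilibrium, neither gains by adopting the other's strategy. Adding the two inequalities gives $-\mu|p-p'|^2\ge0$. So all players use one strategy $p$.

Optimality gives $(Cp)_x\le p^TCp\le\mu$, and hence $p_{x+1}\ge p_{x-1}-\mu$. Steps of size two visit every index. Starting from a largest entry, we find that every entry is at least $1/q-(q-1)\mu>0$. Thus $Cp$ is a constant vector. Since $C$ is invertible and $C\mathbf1=\mu\mathbf1$, the strategy $p$ is uniform. Uniform play is indeed an equilibrium, proving the Claim.

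*Parameters.* Fix $\beta\in(0,1/2)$ such that
$$(1+2\beta)(1-\eta)<(1-\beta)\sqrt{1-2\beta}.\tag{4}$$
Put $d=\lfloor\min\{\ln^2k,\sqrt{m\ln k}\}\rfloor$, $q=2d+1$, and $K=\lfloor k/(6q)\rfloor$. If $\ln k\le\ln^2m$, let $N$ be the largest odd integer not exceeding $\min\{K,\sqrt m/\ln^2m\}$. Otherwise let $N=1$. Then
$$\rho(N)+\rho(K)\sim\tau_{\rm sym},\qquad N\tau_{\rm sym}\ll m,\qquad N^2\ll m.$$
Also $\ln d\ll\ln K\ll d\ll m$, and $\ln d\ll\ln N\ll d$ in the first case.

*Strategies.* A strategy is a triple $(x,\ell,y)$, with $x\in\{1,\dots,q\}$ and $y\in\{0,1\}$. The label $\ell$ is one of $N$ *ordinary* labels, one of $K$ *alternative* labels, or one *special* label. There are $2q(N+K+1)\le k$ strategies. The aggregate is the average of the $y_i$.

For player $i$ and $t\le d$, take the number of opponents with $x=2t-1$ minus the number with $x=2t$. Divide by $\sqrt V$, where $V=2(m-1)/q\to\infty$, and clip to $[-M,M]$. Call the result $X^i_t$. Under uniform $x$ it has mean $0$. By the central limit theorem we can fix $M$ so that its second moment is eventually at least $1-\beta$.

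Put $\nu=\sqrt V/2$, so that $\nu\sqrt{2d}\sim\sqrt{m/2}$. One opponent moves $\nu X^i$ by at most $1$ in the $\ell_1$ norm. Consequently $\nu\|X^i-X^1\|_1\le1$.

Set $c_1=0$. Use Lemma 2, with its second parameter equal to $1$, to choose $c'_1,\dots,c'_K$ and, if $N>1$, also $c_2,\dots,c_N$. Every $X\in[-M,M]^d$ with $|X|^2\ge(1-2\beta)d$ then satisfies
$$\nu\max_j\langle c_j,X\rangle+\nu\max_l\langle c'_l,X\rangle\ge\big((1-\beta)\sqrt{1-2\beta}-o(1)\big)\tau_{\rm sym}.\tag{5}$$

*Payoffs.* Player $i$ receives the sum of three terms.

1. Its label pays $-\nu\langle c_j,X^i\rangle$ for ordinary label $j$, and $\nu\langle c'_l,X^i\rangle-1$ for alternative label $l$. The special label pays $\nu Q(X^i)-1$, with $Q$ as in (3).
2. Its bit pays $y_i(\tau_{\rm sym}-\beta Z_i)$. Here $Z_i$ is the minimum, over ordinary labels, of the number of opponents using that label.
3. It receives $\zeta\sum_{j\ne i}[C_q(x_i,x_j)+C_N(\ell_i,\ell_j)]$, where $\zeta=\min\{\beta,\delta\}/(5m)$ and $C_N$ is taken to be zero unless both labels are ordinary.

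The game is symmetric and has influence at most $1+2\beta$. We finally divide all payoffs by $1+2\beta$. Below we work before this division, so candidates have regret at most $(1+2\beta)\delta$.

*Equilibria.* Each component of a strategy can be optimized separately. By the Claim, all $x$-marginals are uniform. The first term then has expectation $0$ for ordinary labels and at most $-1$ for the others. Since $\zeta m<1$, only ordinary labels are played. By the Claim again, their marginals are uniform.

Each ordinary label's count among the opponents has mean $(m-1)/N$ and variance at most its mean. By Chebyshev's inequality and a union bound, $Z_i\ge(m-1)/(2N)$ except with probability at most $4N^2/(m-1)=o(1)$. Hence $\beta EZ_i>\tau_{\rm sym}$ eventually, and $y_i=0$. Thus $\phi^*=\{0\}$.

*Candidates.* Fix any $x$, choose labels to maximize the first term, and then choose the $y_i$ to maximize the second. The regret is at most $4\zeta m<\delta$, so candidates exist.

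In every candidate, some ordinary label is unused. Indeed, if $|X^1|^2<(1-2\beta)d$, any player using ordinary label $1$ gains at least $\nu\beta d/(2M)-4\gg\tau_{\rm sym}$ by taking the special label. Otherwise, take $j$ and $l$ attaining the maxima in (5) for $X^1$. Any player using ordinary label $j$ gains at least the right side of (5), minus $4$, by taking alternative label $l$. By (4), either gain eventually exceeds $(1+2\beta)\delta$.

Therefore every $Z_i$ is zero. Since $\tau_{\rm sym}>(1+2\beta)\delta$, every $y_i$ is $1$, and $\hat\phi=\{1\}$.

For the last assertion, take $N=1$ regardless of $k$. Then (5) holds with $\rho(k)$ in place of $\tau_{\rm sym}$, which suffices for the smaller tolerance. In equilibrium the label and bit are deterministic and $x$ is uniform, so the equilibrium is unique. □

### A.6 Proof of Theorem 6

For $c>1$, apply Proposition 1(a). For $0<c<1$, let $p=(1-\sqrt{1-c^2})/2$, so that $4p(1-p)=c^2$. We must show that $E_m(c)\to1-p$.

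*Lower bound.* Fix $p'\in(p,1/2)$. Use Lemma 3 with bias $p'$, $\gamma=0$, $K=1$, and $N=\lfloor\sqrt m/\ln^2m\rfloor$. Create $N+1$ groups of $\lceil\delta\rceil+1$ watchers, paid as in Section 4.3. Each of the remaining $n\sim m$ players chooses a bit $x_i$ and receives $x_iZ$. The influence is at most $1$. Let $\phi$ be the fraction of all players choosing $1$.

There is an equilibrium in which all watchers choose $0$ and the bits are Bernoulli$(p')$. Its aggregate is $p'n/m$.

We have $D\sim2\sqrt{p'(1-p')}\sqrt{m\ln m}$, and $2\sqrt{p'(1-p')}>c$. With a small enough error parameter in Lemma 3, every candidate therefore has a whole group of watchers choosing $1$. Then $Z>\delta$, so all $x_i=1$. A candidate exists: set all $x_i=1$ and let the watchers best respond. The error is thus at least $(1-p')n/m$. Letting $p'\downarrow p$ gives $\liminf E_m(c)\ge1-p$.

*Upper bound.* Fix $p'\in(0,p)$, and suppose a game with a nonempty estimate has error greater than $1-p'$. Then some equilibrium $s$ satisfies $|\phi(a)-\phi(s)|>1-p'$ for every candidate $a$. Choose one candidate and put $q_i=s_i(a_i)$. Since
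$$|\phi(a)-\phi(s)|\le\frac1m\sum_i(1-q_i),$$
the average of the $q_i$ is less than $p'$. By concavity,
$$\sum_iq_i(1-q_i)\le mp'(1-p')=m(c')^2/4,\qquad\text{where }c'=2\sqrt{p'(1-p')}<c.$$

Draw a pure profile from $s$, revealing the opponents of a player one at a time. For either strategy of that player, the conditional expected payoff is a martingale. The increment for opponent $j$ is bounded by $1$ and has conditional variance at most $q_j(1-q_j)$.

Fix $c''\in(c',c)$ and put $t=\frac{c''}2\sqrt{m\ln m}$. By Freedman's inequality, a deviation exceeding $t$ in either direction has probability at most
$$m^{-(c''/c')^2/2+o(1)}=o(m^{-1/2}).$$
The proof of Proposition 1(a) now applies with both deviation bounds equal to $t$. For large $m$ it produces a pure profile with regret at most $2t+8\sqrt m\le\delta$ and aggregate within $5/\sqrt m$ of $\phi(s)$. This contradicts the choice of $s$. Letting $p'\uparrow p$ gives $\limsup E_m(c)\le1-p$. □
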